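# Minimax Rates for the Capacitated Dynamic Feature-based Newsvendor

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data the dynamic feature-based newsvendor of Xu, Chen & Chen (2023) requires when demand can exceed the order capacity. We assume backlogging, bounded integer demands, fixed linear holding and backlog costs, and i.i.d. feature–demand pairs whose joint law lies in a known class of $M\ge2$ laws. For a large effective horizon $H=1/(1-\gamma)$ and $n\ge H$ samples, the minimax regret for the hardest such class has order
$$H\min\{1,\sqrt{\ln M/n}\}+H^{3/2}/\sqrt n+H^{5/2}/n .$$
A calibrated version of their Contextual Value Iteration (CVI) attains this rate. CVI itself does not: with the joint maximum likelihood estimate and $n\ge H\ln M$, its worst-case regret has order $H^{3/2}\sqrt{\ln M/n}+H^{5/2}\ln M/n$. We also obtain matching bounds for estimating the optimal value.

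## 1. Introduction

A seller who can order any quantity can repair a shortage in one period. A seller with limited capacity must build stock in advance, and when capacity is close to mean demand the right amount of stock is very sensitive to that mean.

Xu, Chen & Chen (2023) introduced a discounted inventory model with bounded orders in which a feature is observed before each order. Their algorithm, CVI, fits a law by maximum likelihood from a class of size $M$ and then runs value iteration. They state a value error of order $H^2\ln M/n$, although their argument supports only $H^2\sqrt{\ln M/n}$ (see Section 5). In both expressions the complexity of the class multiplies the highest power of the horizon. We ask how far this can be improved in their main example, the backlog model with linear holding and backlog costs.

The table gives the answer when demand is bounded but can exceed capacity, the class contains the true joint law, and $H$ is large. Each entry is a worst-case upper and lower bound, up to constants depending only on the demand bound and the cost rates. We write $\zeta_n=\min\{1,\sqrt{\ln M/n}\}$.

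| | Best method ($n\ge H$) | CVI ($n\ge H\ln M$) |
|---|---|---|
| Regret | $H\zeta_n+H^{3/2}/\sqrt n+H^{5/2}/n$ | $H^{3/2}\sqrt{\ln M/n}+H^{5/2}\ln M/n$ |
| Value error | $H\zeta_n+H^2/\sqrt n$ | $H^2\sqrt{\ln M/n}$ |

There are three consequences.

- **Capacity changes the horizon dependence.** Even without features, a small constant regret per period takes order $H^{3/2}$ samples. Without a capacity limit, this number does not grow with the horizon (Qin et al. 2026).
- **Features and horizon contribute additively.** The class costs $\zeta_n$ per period, with no further power of $H$. If $\ln M\le H$, it does not affect the minimax order.
- **CVI is suboptimal.** If $\ln M\le H$ and $H\ln M\le n\le H^2$, its worst-case regret exceeds the minimax regret by a factor of order $\ln M$.

## 2. Related Works

The sharpest earlier results we know of concern uncapacitated systems without features. Xie et al. (2024) prove horizon-free generalization bounds for the per-period cost of base-stock policies. For stationary demand over $T$ periods, Qin et al. (2026) show that $O(T^2/\varepsilon^2)$ samples suffice for regret $\varepsilon$, while value estimation takes $\Theta(T^3/\varepsilon^2)$. Han et al. (2026) obtain the quadratic rate up to logarithms, with a matching lower bound. For capacitated systems, Cheung & Simchi-Levi (2019) give a sample bound for relative error that is polynomial in the horizon. We know of no earlier tight horizon dependence for additive regret under a capacity limit.

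For general Markov decision processes with i.i.d. contexts, Pla et al. (2026) obtain the rate $\widetilde\Theta(H^3/\varepsilon^2)$ when rewards are bounded and the transition given the context is known. Neither condition holds here. Wang et al. (2026) study fast minimax rates in $n$ for policy regret in stochastic control. Ban & Rudin (2019) study the single-period newsvendor with features.

Several of our tools are borrowed. The shortfall representation of a capacitated system appears in Tayur (1993), and Glasserman (1997) locates base-stock levels through its exponential tail. Lemma A.1 adapts these ideas to features and discounting. Reweighting a fitted table to a given marginal goes back to Deming & Stephan (1940), and correcting a likelihood fit for a target parameter is the idea of van der Laan & Rubin (2006). Inequalities like (9) underlie first-order bounds for contextual bandits (Foster & Krishnamurthy 2021). Our main new steps are Lemma A.3, which separates the feature error from the horizon, and Lemmas B.1 and B.2, which bound the regret of arbitrary policies in heavy traffic.

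Section 3 fixes the model, Section 4 gives the algorithm, and Section 5 states the results. Section 6 concludes, and the appendices contain the proofs.

## 3. Problem Setting

Fix integers $1\le C<B$ and rates $h,b>0$. The pairs $(X_t,D_t)$ are i.i.d. with law $P$ on $\mathcal X\times\{0,\dots,B\}$, where $\mathcal X$ is finite. In period $t$ the seller sees the inventory $Y_t\in\mathbb Z$ and the feature $X_t$, and orders $A_t\in\{0,\dots,C\}$. Then
$$Z_t=Y_t+A_t,\qquad Y_{t+1}=Z_t-D_t .$$
With $q(y)=hy^++by^-$, the cost of a policy $f$, the optimal cost and the regret are
$$V_P^f(y)=\mathbb E\Big[\sum_{t\ge0}\gamma^tq(Y_{t+1})\,\Big|\,Y_0=y\Big],\qquad V_P=\inf_fV_P^f,\qquad \mathrm{Reg}_P(f)=\|V_P^f-V_P\|_\infty .$$

We omit the unit ordering cost $c$. Since $A_t=Y_{t+1}-Y_t+D_t$, including it adds a policy-independent term and replaces $(h,b)$ by $(h+c/H,\,b-c/H)$. Unlike Xu et al., we do not assume a finite state space or a bounded $q$, because the backlog recursion can leave every finite set.

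Put $W_P=q+\gamma V_P$. The Bellman equation is
$$V_P(y)=\mathbb E\min_{y\le z\le y+C}\mathbb E[W_P(z-D)\mid X].\tag{1}$$
As in Federgruen & Zipkin (1986), value iteration converges pointwise and preserves convexity.

Let $S_P$ be the smallest minimizer of $W_P$. Let $S_P(x)$ be the smallest minimizer of $z\mapsto\mathbb E[W_P(z-D)\mid X=x]$, with $S_P(x)=S_P$ if $x$ has probability zero. Convexity gives $S_P\le S_P(x)\le S_P+B$.

A *base-stock policy* with levels $s(x)$ chooses $Z_t=\operatorname{clip}(s(X_t);Y_t,Y_t+C)$, the feasible point nearest to $s(X_t)$. The base-stock policy $f_P$ with levels $S_P(x)$ is optimal.

## 4. Algorithm

The learner knows a class $\mathcal P$ of joint laws and has $n$ independent samples from $P$. Let $\tilde P$ be a maximum likelihood estimate (MLE) in $\mathcal P$. By *CVI* we mean the procedure analyzed in Theorem 5.2 of Xu et al., run to convergence. It returns $V_{\tilde P}$ and $f_{\tilde P}$.

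A rich class lets the MLE misjudge mean demand by $\sqrt{\ln M/n}$, whereas the sample mean is accurate to $1/\sqrt n$. Algorithm 1 corrects the demand marginal before planning.

**Algorithm 1: Calibrated CVI**

1. Compute $\tilde P$ and the empirical law $\hat\mu$ of the demands.
2. If $1-\max\{\hat\mu(0),\hat\mu(C)\}>\zeta_n$, set $Q(x,d)=\hat\mu(d)\,\tilde P(x\mid d)$.
3. Otherwise ignore the features and set $Q(x,d)=\hat\mu(d)/|\mathcal X|$.
4. Solve (1) under $Q$, and return $\hat V=V_Q$ and $\hat f=f_Q$.

Step 2 is almost surely well defined when $P\in\mathcal P$, since $\tilde P$ then gives positive mass to every observation. Step 3 covers demand that is almost always $0$ or almost always $C$. In those cases a wrong order can take long to undo, but features are worth little.

## 5. Analysis

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $(B,h,b)$. The same holds for the positive constants $c_0,c_1,c_2,c_*$ in the proofs.

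**Assumption 5.1.** The true law belongs to $\mathcal P$, and $|\mathcal P|\le M$ for an integer $M\ge2$. Moreover $H\ge H_0$, where $H_0$ is a sufficiently large constant depending only on $(B,h,b)$.

**Theorem 5.2 (minimax rates).** *Under Assumption 5.1, Algorithm 1 satisfies, for every $n\ge1$,*
$$\mathbb E\,\mathrm{Reg}_P(\hat f)\lesssim H\zeta_n+\frac{H^{3/2}}{\sqrt n}+\frac{H^{5/2}}n,\tag{2}$$
$$\mathbb E\|\hat V-V_P\|_\infty\lesssim H\zeta_n+\frac{H^2}{\sqrt n}.\tag{3}$$
*Conversely, let $n\ge H$. For each of (2) and (3) there is a class of at most $M$ laws on which every learner satisfies the reverse inequality for some $P$ in the class. These lower bounds hold at the single initial state $Y_0=0$. They allow randomized policies that keep learning from the demands they observe.*

**Theorem 5.3 (rates of CVI).** *Under Assumption 5.1, CVI satisfies*
$$\mathbb E\,\mathrm{Reg}_P(f_{\tilde P})\lesssim H^{3/2}\sqrt{\frac{\ln M}n}+\frac{H^{5/2}\ln M}n,\tag{4}$$
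$$\mathbb E\|V_{\tilde P}-V_P\|_\infty\lesssim H^2\sqrt{\frac{\ln M}n}.\tag{5}$$
*Conversely, let $n\ge H\ln M$. For each of (4) and (5) there are a class of at most $M$ laws and a true law in it for which, with probability at least $1/5$, the error at $Y_0=0$ is at least a constant times the right side. These lower bounds also hold if CVI combines the conditional MLE with the empirical feature distribution, as in Algorithm 1 of Xu et al.*

**Remark.** Appendix A proves the upper bounds and Appendix B the lower bounds.

Minimax regret is nonincreasing in $n$. So when $\varepsilon/H$ is below a small constant, Theorem 5.2 shows that the worst-case sample size for expected regret $\varepsilon$ is
$$n\asymp\frac{H^2\ln M}{\varepsilon^2}+\frac{H^3}{\varepsilon^2}+\frac{H^{5/2}}{\varepsilon}.$$

The horizon terms in (2) have a simple source. When mean demand is within $H^{-1/2}$ of capacity, an error of $n^{-1/2}$ in the mean moves the ideal stock level by $\Delta\asymp H/\sqrt n$. This can cost order $\sqrt H(\Delta+\Delta^2)$. The linear part arises because stock is an integer, so that two adjacent levels can be nearly tied.

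**The stated $1/n$ rate.** The value bound in Theorem 5.2 of Xu et al. fails even under their own assumptions. Take one action, states $\{0,1\}$, $q(y)=y$, and next state $D\sim\mathrm{Bernoulli}(\frac12\pm\frac1{8\sqrt n})$. The two values differ by $H/(4\sqrt n)$. By Pinsker's inequality the two sample laws have total variation distance below $1/2$. Hence every estimator errs by at least $H/(8\sqrt n)$ with probability at least $1/4$ under one of them. In their proof, a square root is lost in passing to their equation (10).

## 6. Conclusion

In the capacitated backlog model, the superlinear powers of the horizon come entirely from the demand marginal. CVI pays for the whole model class when it estimates that marginal, and calibration removes this cost. Our upper bounds need a well-specified class of joint laws. We have not optimized the dependence on $(B,h,b)$ or determined the minimax rates for $n<H$.

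## A. Proof of the Upper Bounds

Write $\xi=D-C$, $\rho=h/(h+b)$ and $q'(y)=q(y+1)-q(y)$. Let $\mu_P$ be the demand marginal of $P$. We drop the subscript when the law is clear. Define
$$w(y)=W(y+1)-W(y),\qquad g_x(z)=\mathbb E[w(z-D)\mid X=x].$$
Taking differences in (1) gives
$$w(y)=q'(y)+\gamma\,\mathbb E\big[g_X(y)^+-g_X(y+C)^-\big].\tag{6}$$
The same recursion for the iterates of value iteration shows that $w$ and $g_x$ are nondecreasing, with values in $[-bH,hH]$.

For any policy $f$ run under a law $R$, and any law $Q$, telescoping gives
$$V_R^f(y)-V_Q(y)=\mathbb E_R\sum_t\gamma^t\big[W_Q(Y_{t+1})-V_Q(Y_t)\big].\tag{7}$$

Let $\mathsf d(R,Q)=\|\sqrt R-\sqrt Q\|_2$ be the Hellinger distance. It does not increase under marginalization, and
$$\|R^{\otimes t}-Q^{\otimes t}\|_1\le2\sqrt t\,\mathsf d(R,Q),\qquad\sqrt{Q(E)}\le\sqrt{R(E)}+\mathsf d(R,Q).\tag{8}$$
Write $Q\ell$ for $\mathbb E_Q\ell$. The identity $R-Q=2\sqrt Q(\sqrt R-\sqrt Q)+(\sqrt R-\sqrt Q)^2$ gives
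$$|(R-Q)\ell|\le2\,\mathsf d(R,Q)\sqrt{Q\ell^2}+\mathsf d(R,Q)^2\|\ell\|_\infty .\tag{9}$$

### Step 1: Locating the base-stock level

**Lemma A.1.** *For any laws $P,Q$, we have $|S_P-S_Q|\lesssim1+H\|\mu_P-\mu_Q\|_1$.*

*Proof.* Fix a law. If $\Pr(\xi>0)>0$, let $\lambda>0$ be the unique solution of $\gamma\mathbb Ee^{\xi/\lambda}=1$. Otherwise set $\lambda=0$. We first show
$$|S-\lambda\ln(1/\rho)|\le2B+1.\tag{10}$$

Run the optimal policy from $Y_0=S$. Let $T$ be independent with $\Pr(T=t)=(1-\gamma)\gamma^t$, so that $W(S)=H\,\mathbb Eq(Y_T)$. Placing the same orders from $S\pm1$ shows $W(S)\le W(S\pm1)\le H\,\mathbb Eq(Y_T\pm1)$. Therefore
$$\Pr(Y_T<0)\le\rho\le\Pr(Y_T\le0).$$

Let $L_0=0$ and $L_{t+1}=(L_t+\xi_t)^+$. All levels lie in $[S,S+B]$, so
$$\min\{S-B,\,Y_t-\xi_t\}\le Y_{t+1}\le\min\{S+B,\,Y_t-\xi_t\}.$$
By induction $|Y_t-S+L_t|\le B$. Hence
$$\Pr(L_T\ge S+B+1)\le\rho\le\Pr(L_T\ge S-B).\tag{11}$$
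In particular $S\ge-B$. If $\lambda=0$, then $L\equiv0$ and (10) follows.

Let $\lambda>0$. By time reversal, $L_t$ has the law of $\max_{u\le t}\sum_{i<u}\xi_i$. So $\Pr(L_T\ge j)=\mathbb E\gamma^{\tau_j}$, where $\tau_j$ is the first time the partial sum is at least $j$. The martingale $\gamma^t\exp(\sum_{i<t}\xi_i/\lambda)$ is bounded up to $\tau_j$, and the overshoot is at most $B$. Optional stopping gives, for $j\ge0$,
$$e^{-(j+B)/\lambda}\le\Pr(L_T\ge j)\le e^{-j/\lambda}.$$
The upper bound is trivial for $j<0$. With (11), this proves (10).

To compare two laws, let $\psi_P(u)=u\,\mathbb E_P(e^{\xi/u}-1)$, which is nonincreasing in $u>0$. Put $u=\max\{\lambda_Q,B\}$. Then $\psi_Q(u)\le u/(H-1)$ and $|u(e^{\xi/u}-1)|\le2B$. If $\lambda_P>u$, then
$$\frac{\lambda_P}{H-1}=\psi_P(\lambda_P)\le\psi_P(u)\le\frac u{H-1}+2B\|\mu_P-\mu_Q\|_1 .$$
So in all cases $\lambda_P\le\lambda_Q+B+2BH\|\mu_P-\mu_Q\|_1$. Symmetry and (10) finish the proof. ∎

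### Step 2: Bounding the slopes near that level

Let $r_0=\Pr(D\ne0)$, $r_C=\Pr(D\ne C)$, $K_+=w(S+B)$ and $K_-=-w(S-B)$.

**Lemma A.2.** *We have $K_+\lesssim\min\{H,1/r_0\}$ and $K_-\lesssim\min\{H,1/r_C\}$.*

*Proof.* The bounds by $H$ are already known. By (6), $w(y)^+\le h+\mathbb Ew(y-D)^+$. Monotonicity gives $w(y)^+\le h/r_0+w(y-1)^+$. Since $w(S-1)<0$, we obtain $K_+\le(B+1)h/r_0$.

For $K_-$, assume $r_C>0$. Let $m(j)=w(S-j)^-$, which is nondecreasing and vanishes for $j\le0$. For $j\ge0$, equation (6) gives
$$\mathbb E\,m(j+\xi)-\kappa\le m(j)\le b+\mathbb E\,m(j+\xi),\qquad\kappa=h+b+2K_+.\tag{12}$$
The right inequality follows from Jensen's inequality. For the left one, take $y=S-j$ and use $g_X(y)^+\le K_+$, $\mathbb Eg_X(y+C)^-\ge\mathbb Em(j+\xi)-K_+$ and $(1-\gamma)m\le b$.

Let $u=\Pr(\xi>0)$. Since $\Pr(\xi<0)\le\mathbb E\xi^-\le Bu-\mathbb E\xi$, we have $r_C\le(B+1)u-\mathbb E\xi$.

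*Case 1: $\mathbb E\xi<-u/(4B)$.* Then $r_C\lesssim|\mathbb E\xi|$. By Wald's identity, the walk with steps $\xi$ started at $B$ reaches $(-\infty,0]$ in expected time at most $2B/|\mathbb E\xi|$. Iterating the right side of (12) up to that time gives $K_-=m(B)\le2Bb/|\mathbb E\xi|\lesssim1/r_C$.

*Case 2: $\mathbb E\xi\ge-u/(4B)$.* Then $r_C\le(B+2)u$. Also $\mathbb ED\ge1/2$, so $r_0\ge1/(2B)$ and $\kappa\lesssim1$. For $0\le j<B$,
$$\mathbb E\big[((j+\xi)^+)^2\big]-j^2\ge2j\,\mathbb E\xi+u\ge u/2 .$$
So the first time $\tau$ with $L_\tau\ge B$ satisfies $\mathbb E\tau\le8B^2/u$. By (12), $m(L_t)-\kappa t$ is a supermartingale started at $0$. Hence $K_-=m(B)\le\kappa\,\mathbb E\tau\lesssim1/r_C$. ∎

### Step 3: Comparing laws with the same demand marginal

**Lemma A.3.** *Let $Q$ and $R$ have the same demand marginal $\mu$. Put $r=\min\{r_0,r_C\}$ and $\zeta=\mathsf d(Q,R)$.*

*(a) If $r>0$, then $\mathrm{Reg}_R(f_Q)+\|V_R-V_Q\|_\infty\lesssim H(\zeta+\zeta^2/r)$.*

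*(b) The optimal cost $V_\mu$ without features satisfies $0\le V_\mu-V_Q\lesssim Hr$.*

*Proof.* Take $W,S,K_\pm$ under $Q$, and put $K=1+K_++K_-\lesssim\min\{H,1/r\}$. Since $r_0+r_C\ge1$, Lemma A.2 gives two cases:

- If $r=r_C$, set $a^\circ=C$. Then $K_+\lesssim1$.
- Otherwise set $a^\circ=0$. Then $K_-\lesssim1$.

In both cases $\Pr(D\ne a^\circ)=r$.

Let $I=\{y:S-C<y<S+B\}$, and consider base-stock policies with levels in $[S,S+B]$. Outside $I$ they all take the same action. Inside $I$ they choose $z\in[S,S+B]$. Changing from one such $z$ to another changes $W(z-d)$ by at most $BK$. If the change moves the order toward $a^\circ$, it increases $W(z-d)$ by at most $O(1)$.

We claim that every such policy, from every initial state and under every law with marginal $\mu$, satisfies
$$\mathbb E\sum_t\gamma^t\,\mathbf 1\{Y_t\in I,\ A_t\ne a^\circ\}\lesssim1+Hr\lesssim H/K.\tag{13}$$
Let $\chi(y)=\operatorname{clip}(y;S-B,S+B)$. If $a^\circ=C$, the event in (13) implies $S-C\le Z_t-C<Y_t<S+B$. Its indicator is therefore at most
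$$\chi(Y_t)-\chi(Z_t-C)\le\chi(Y_t)-\chi(Y_{t+1})+B\,\mathbf 1\{D_t\ne C\}.$$
If $a^\circ=0$, the indicator is at most
$$\chi(Z_t)-\chi(Y_t)\le\chi(Y_{t+1})-\chi(Y_t)+B\,\mathbf 1\{D_t\ne0\}.$$
Summation by parts bounds the discounted sum of the $\chi$ differences by $2B$. This proves (13).

(a) Let $z(y,x)=y+f_Q(y,x)$. Let $z^\circ(y)$ be the choice made by the constant level $S+B$ if $a^\circ=C$, and by the constant level $S$ if $a^\circ=0$. Define
$$\ell_y(x,d)=W(z(y,x)-d)-W(z^\circ(y)-d).$$
The second term has the same mean under $Q$ and $R$. So (7) gives
$$V_R^{f_Q}(y)-V_Q(y)=\mathbb E_R\sum_t\gamma^t(R-Q)\ell_{Y_t}.$$

The function $\ell_y$ vanishes outside $E_y=\{x:y\in I,\ f_Q(y,x)\ne a^\circ\}$. It satisfies $|\ell_y|\le BK$ and $\ell_y\ge-O(1)$. Optimality of $f_Q$ gives $\mathbb E_Q[\ell_y\mid X]\le0$, and hence $\mathbb E_Q[|\ell_y|\mid X]\lesssim1$. Thus $Q\ell_y^2\lesssim K\,Q(E_y)$. By (8) and (9),
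$$|(R-Q)\ell_y|\lesssim\zeta\sqrt{K\,R(E_y)}+K\zeta^2 .$$
Cauchy–Schwarz and (13) now give
$$\|V_R^{f_Q}-V_Q\|_\infty\lesssim H\zeta+HK\zeta^2\lesssim H(\zeta+\zeta^2/r).$$
Since $V_R\le V_R^{f_Q}$, this bounds $V_R-V_Q$ from above. Exchanging $Q$ and $R$ bounds it from below. The regret bound follows by the triangle inequality.

(b) Clearly $V_\mu\ge V_Q$. Let $\bar z(y)$ be the choice made by the constant level $S+a^\circ$, a policy that ignores features. By (7), along this policy,
$$V_\mu(y)-V_Q(y)\le\mathbb E_Q\sum_t\gamma^t\big[W(\bar z(Y_t)-D_t)-W(z(Y_t,X_t)-D_t)\big].$$
The bracket vanishes if $Y_t\notin I$. It is nonpositive if $D_t=a^\circ$, because $\bar z(y)$ minimizes $W(\cdot-a^\circ)$ over $[y,y+C]$. Otherwise it is at most $BK$, and it is at most $O(1)$ if the order $\bar z(Y_t)-Y_t$ equals $a^\circ$. Since $D_t$ is independent of $Y_t$, (13) bounds the sum by $O(rH+rK\cdot H/K)$. ∎

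### Step 4: Changing the demand marginal

**Lemma A.4.** *Let $\eta=\mathsf d(P,R)$ and $\mu_Q=\mu_R$. Then*
$$\mathrm{Reg}_P(f_Q)\le\mathrm{Reg}_R(f_Q)+O(H^{3/2}\eta+H^{5/2}\eta^2),\qquad\|V_P-V_R\|_\infty\lesssim H^2\eta .$$

*Proof.* By Lemma A.1 and (8), the levels of $f_Q$ and $f_P$ differ by at most some $\Gamma\lesssim1+H\eta$. The map $(s,y)\mapsto\operatorname{clip}(s;y,y+C)$ is 1-Lipschitz in the maximum norm. So, from a common initial state and on common inputs, the two inventories always differ by at most $\Gamma$.

The difference of their period-$t$ costs is thus $O(\Gamma)$, and it depends on $t+1$ input pairs. By (8), its means under $P$ and $R$ differ by $O(\Gamma\eta\sqrt{t+1})$. Since $\sum_t\gamma^t\sqrt{t+1}\le H^{3/2}$,
$$V_P^{f_Q}-V_P\le V_R^{f_Q}-V_R^{f_P}+O(\Gamma H^{3/2}\eta).$$
The first claim follows from $V_R^{f_P}\ge V_R$.

For the second, apply (7) to $f_R$ run under $P$, with $W_R$ and $V_R$. Each bracket is $O(H)$ in absolute value, because $W_R$ is $O(H)$-Lipschitz. Given $Y_t$, it would have mean zero under $R$, so its mean under $P$ is $O(H\eta)$. Hence $V_P-V_R\lesssim H^2\eta$, and the reverse bound follows by symmetry. ∎

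### Step 5: Obtaining (2)–(5)

We recall the classical bound for the MLE. By Markov's inequality for the square root of the likelihood ratio, a law $P'$ has likelihood at least that of $P$ with probability at most $e^{-n\mathsf d(P',P)^2/2}$. A union bound and integration give
$$\mathbb E\,\mathsf d(\tilde P,P)^2\le2(1+\ln M)/n .$$
Lemma A.4 with $Q=R=\tilde P$ now proves (4) and (5).

For Algorithm 1, set $R(x,d)=\hat\mu(d)P(x\mid d)$. Then $\eta=\mathsf d(P,R)=\mathsf d(\mu_P,\hat\mu)$, and $\mathbb E\eta^2\le\mathbb E\chi^2(\hat\mu\|\mu_P)\le B/n$. By Lemma A.4 it remains to show
$$\mathbb E\big[\mathrm{Reg}_R(f_Q)+\|V_R-V_Q\|_\infty\big]\lesssim H\zeta_n .$$

If the algorithm ignores the features, then $V_R^{f_Q}=V_Q=V_{\hat\mu}$ and $r\le\zeta_n$. Lemma A.3(b), applied to $R$, gives the bound.

Otherwise $r>\zeta_n$, so $\zeta_n^2=\ln M/n$. Since $\mathsf d(Q,\tilde P)=\mathsf d(\hat\mu,\mu_{\tilde P})\le\eta+\mathsf d(\tilde P,P)$, we have
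$$\mathsf d(Q,R)\le2\eta+2\,\mathsf d(\tilde P,P).$$
The right side has second moment $O(\zeta_n^2)$, so Lemma A.3(a) gives the bound. This proves (2) and (3). ∎

## B. Proof of the Lower Bounds

### Step 1: A heavy-traffic family

Let $P_p$ be the law without features under which $\xi=1$ with probability $p$ and $\xi=-1$ otherwise. Consider the walk $\Sigma_{t+1}=\Sigma_t-\xi_t$. Let $\alpha$ and $\beta$ be the values of $\mathbb E\gamma^\tau$ for its first passage one step down and one step up, respectively.

First-step analysis shows that $\alpha$ and $1/\beta$ are the roots of $\gamma(1-p)x^2-x+\gamma p$. The product of the roots and the value at $x=1$ give
$$\alpha=\frac{\gamma p}{1-\gamma p\beta},\qquad H(1-\alpha)(1-\beta)=\frac\beta{\gamma(1-p)}\ge1.\tag{14}$$

Start the walk at $y\ge0$, let $\tau$ be its first visit to $y+1$, and define
$$\phi(y)=\mathbb E\sum_{t<\tau}\gamma^tq'(\Sigma_{t+1})=hH(1-\beta)-(h+b)\nu(y),$$
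where $\nu(y)=\mathbb E\sum_{t<\tau}\gamma^t\mathbf 1\{\Sigma_{t+1}<0\}$. Conditioning on the first step gives
$$\nu(0)=pH(1-\beta)+\gamma p\beta\,\nu(0),\qquad\nu(y)=\gamma p\,\nu(y-1)+\gamma p\beta\,\nu(y)\quad(y\ge1).$$
So $\nu(y)=H(1-\beta)\alpha^{y+1}/\gamma$. The same conditioning gives
$$(1-\gamma p\beta)\,\phi(y)=h+\gamma p\,\phi(y-1)\qquad(y\ge1).\tag{15}$$

Define the real number $\sigma=\sigma(p)$ by $\alpha^{\sigma+1}=\gamma\rho$. Then $\phi(y)=hH(1-\beta)(1-\alpha^{y-\sigma})$, which has the sign of $y-\sigma$. By (14),
$$\phi(y)\le-h(\sigma-y)\quad(0\le y\le\sigma),\qquad\phi(y)\ge h(y-\sigma)\quad(\sigma\le y\le\sigma+1).\tag{16}$$

The number $\lambda$ in Lemma A.1 equals $1/\ln(1/\alpha)$. Thus
$$\sigma+1=\lambda\ln\frac1{\gamma\rho},\qquad2p-1=\frac1{(H-1)\sinh(1/\lambda)}-\tanh\frac1{2\lambda}.$$
So $p$, $\lambda$ and $\sigma$ increase together. For large $H$ and $\sqrt H/4\le\lambda\le\sqrt H/2$, the second formula gives $\frac12-H^{-1/2}\le p\le\frac12$ and $dp/d\lambda\lesssim1/H$.

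Let $s_0=\lfloor\frac38\sqrt H\ln\frac1{\gamma\rho}\rfloor\asymp\sqrt H$. There is a constant $c_0\le1$ such that, for every $0<\Delta\le c_0\sqrt H$, this range contains $p_-$ and $p_+$ with
$$\sigma(p_\pm)=s_0\pm\Delta,\qquad0<p_+-p_-\lesssim\Delta/H.\tag{17}$$
Fix such a $\Delta$. Put $J=\lfloor\Delta/2\rfloor$ and $p^\uparrow=p_-+8(p_+-p_-)$. For large $H$ we have $J+1\le\sqrt H$ and $p_-,p^\uparrow\in[1/4,3/4]$.

### Step 2: Marginal costs in this family

Write $k_x(y)=g_x(y+C)$, and omit $x$ when there are no features.

**Lemma B.1.**

*(a) Under $P_{p_-}$, we have $k(s_0)\gtrsim\Delta$.*

*(b) Under $P_{p_+}$, we have $-k(s_0+J)\gtrsim\Delta(J+1)$.*

*(c) Consider a model with $\xi=\pm1$ and specified conditional probabilities $p(x)=\Pr(\xi=1\mid x)\in[p_-,p^\uparrow]$. If $\bar p=\mathbb Ep(X)\ge p_+$, then $k_x(s_0+J)<0$ for every $x$.*

*Proof.* Without features, (6) becomes
$$k(y)=\mathbb Eq'(y-\xi)+\gamma\,\mathbb E\big[k(y-D)^+-k(y-\xi)^-\big].\tag{18}$$
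Let $s=\min\{y:k(y)\ge0\}$. Then $|s-S|\le1$, so $s\ge1$ by (10).

For $y<s$, the second expectation in (18) equals $\mathbb E[k(y-\xi)\mathbf 1\{y-\xi<s\}]$. Iterating gives $k(s-1)=\phi(s-1)$. Equation (18) at $y=s$, together with (15), then gives
$$(1-\gamma\Pr(D=0))\,k(s)=(1-\gamma p\beta)\,\phi(s).$$
Hence $\phi(s-1)<0\le\phi(s)$, which means $s=\lceil\sigma\rceil$. By (16) and $p\le1/2$,
$$k(s)\ge h(s-\sigma)/2,\qquad-k(s-1)\ge h(\sigma-s+1).\tag{19}$$

(a) If $\Delta<1$, then $s=s_0$ and (19) suffices. Otherwise $s_0-s=\lfloor\Delta\rfloor\ge\Delta/2$. For $y>s$, (18) gives $k(y)\ge h+\gamma k(y-B)^+$. Iterating, and using $\Delta\le H$,
$$k(s_0)\ge h\sum_{0\le t<(s_0-s)/B}\gamma^t\gtrsim\Delta .$$

(b) Let $m(j)=k(s-j)^-$, so that $m(0)=0$. For $1\le j\le s-1$, (18) gives $p\,m(j+1)+(1-p)\,m(j-1)\ge m(j)+h$. Since $p\le1/2$ and $m$ is nondecreasing,
$$m(j+1)-m(j)\ge m(j)-m(j-1)+2h .$$
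With (19), this yields $m(j)\ge hj(\sigma-s+j)$ for $1\le j\le s$. Take $j=s-s_0-J=\lceil\Delta\rceil-J$. Then $j\ge(J+1)/2$ and $\sigma-s+j=\Delta-J\ge\Delta/2$.

(c) Let $\bar k=\mathbb Ek_X$ and $k_*(y)=p_-w(y-1)+(1-p_-)w(y+1)$. Then $k_x\le k_*$ for every $x$. Now let $s=\min\{y:k_*(y)\ge0\}$. Again $|s-S|\le1$ and $s\ge1$. Here $r_C=1$ and $r_0\ge1/4$, so Lemma A.2 gives
$$k_*(s)-\bar k(s)=(\bar p-p_-)\big(w(s+1)-w(s-1)\big)\lesssim\Delta/H.\tag{20}$$

By (6), $\bar k(y)=\mathbb E[q'(y-\xi)+\gamma v(y-\xi)]$, where $v(y)=\mathbb E[k_X(y-C)^+-k_X(y)^-]$. For $y\le s$ we have $v(y)\le\min\{0,\bar k(y)\}$. We also have $v(s+1)\le k_*(s)$.

Take $\phi$ and $\beta$ at the parameter $\bar p$. Iteration gives $\bar k(s-1)\le\phi(s-1)$, and then (15) gives
$$\bar k(s)\le h+\gamma\bar p\,\phi(s-1)+k_*(s)=(1-\gamma\bar p\beta)\,\phi(s)+k_*(s).$$
Suppose $s\le s_0+J$. Since $\sigma(\bar p)\ge s_0+\Delta$, (16) gives $\phi(s)\le-h\Delta/2$. Therefore $k_*(s)-\bar k(s)\ge h\Delta/8$, which contradicts (20) for large $H$. So $s>s_0+J$, as required. ∎

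### Step 3: Every policy errs in one direction

Run any nonanticipating policy from $Y_0=0$. It may use side information independent of the demands, such as training data or uninformative features. Regret is averaged over this information.

Let $N=\lfloor H\rfloor$ and $U_t=Z_t-C\le Y_t$, so that $Y_{t+1}=U_t-\xi_t$. Define
$$N_{\rm low}=\sum_{t<N}\#\{y\le s_0+J:\ U_t\le y<Y_t\},\qquad N_{\rm high}=\#\{t<N:U_t>s_0\}.$$
Thus $N_{\rm low}$ counts units of capacity left unused at low inventory.

**Lemma B.2.** *There is a constant $c_1$, independent of $\Delta$, with the following properties.*

*(a) Under $P_{p_+}$, the regret from $0$ is $\gtrsim\Delta(J+1)\,\mathbb EN_{\rm low}$.*

*(b) Under $P_{p_-}$, if the regret from $0$ is at most $c_1\sqrt H\,\Delta(J+1)$, then $\Pr(N_{\rm low}\ge\sqrt H)\ge c_1$.*

*Proof.* Let $G(z)=\mathbb EW(z-D)$. By (7), the regret is $\mathbb E\sum_t\gamma^te_t$, where $e_t=G(Z_t)-\min_{[Y_t,Y_t+C]}G$. Convexity gives
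$$e_t\ge\sum_{U_t\le y<Y_t}k(y)^-\qquad\text{and}\qquad e_t\ge\sum_{Y_t\le z<Z_t}k(z-C)^+ .$$
Also $\gamma^t\ge1/4$ for $t<N$. The first inequality and Lemma B.1(b) prove (a).

For (b), let $\chi(y)=(y-s_0-C)^+$. The second inequality and Lemma B.1(a) give $e_t\gtrsim\Delta(\chi(Z_t)-\chi(Y_t))$. Since $\chi(Y_0)=0$,
$$\sum_{t<N}\big(\chi(Z_t)-\chi(Y_t)\big)\ge\sum_{t<N}\big(\chi(Z_t)-\chi(Y_{t+1})\big)\ge\sum_{t<N}\mathbf 1\{U_t>s_0,\ \xi_t=1\}.$$
So the regret is $\gtrsim\Delta\,\mathbb EN_{\rm high}$, and the hypothesis implies
$$\mathbb EN_{\rm high}\lesssim c_1\sqrt H\,(J+1).\tag{21}$$

We now use a discrete form of Tanaka's formula. Define $\Phi$ by $\Phi(0)=0$ and
$$\Phi(y+1)-\Phi(y)=\varphi(y):=\operatorname{clip}\Big(\frac{s_0+J+1-y}{J+1};0,1\Big).$$
Then $\Phi\le s_0+J+1$ and $\sum_{t<N}(\Phi(Y_t)-\Phi(U_t))\le N_{\rm low}$.

Put $\theta_t=1-\frac12(\varphi(U_t)+\varphi(U_t-1))$, so that $0\le\theta_t\le\mathbf 1\{U_t>s_0\}$. Checking $\xi_t=\pm1$ gives
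$$\Phi(Y_{t+1})-\Phi(U_t)\ge-(1-\theta_t)\xi_t-\frac{\mathbf 1\{U_t>s_0\}}{2(J+1)} .$$
Summing over $t<N$,
$$-\sum_{t<N}\xi_t\le s_0+\sqrt H+N_{\rm low}+\Xi,\qquad\Xi=\frac{N_{\rm high}}{2(J+1)}+\Big|\sum_{t<N}\theta_t\xi_t\Big|.\tag{22}$$

Each $\theta_t$ is determined before $\xi_t$, and $|\mathbb E\xi|\le2/\sqrt H$. Splitting the last sum into its martingale and drift parts, and using (21),
$$\mathbb E\,\Xi\le\frac{\mathbb EN_{\rm high}}{2(J+1)}+\sqrt{\mathbb EN_{\rm high}}+\frac{2\,\mathbb EN_{\rm high}}{\sqrt H}\lesssim\sqrt{c_1H}.$$

Since $p_-\le1/2$, the left side of (22) stochastically dominates a symmetric simple random walk at time $N$. By the central limit theorem it exceeds $s_0+3\sqrt H$ with probability at least a constant $c_2$. Markov's inequality for $\Xi$ then gives
$$\Pr(N_{\rm low}\ge\sqrt H)\ge c_2-O(\sqrt{c_1}).$$
This is at least $c_1$ when $c_1$ is small. ∎

### Step 4: The horizon terms of Theorem 5.2

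*Regret.* Take the class $\{P_{p_-},P_{p_+}\}$ with $\Delta=c_*H/\sqrt n$, where $c_*\le c_0$. This is admissible because $n\ge H$.

The training sample and the first $N$ periods contain at most $2n$ demands. By (8) and (17), their two laws have total variation distance $O(c_*)$. Choose $c_*$ so that this is at most $c_1/2$.

If the regret under $P_{p_-}$ is at most $c_1\sqrt H\Delta(J+1)$, Lemma B.2(b) shows that $\Pr(N_{\rm low}\ge\sqrt H)\ge c_1/2$ under $P_{p_+}$. Lemma B.2(a) then applies. In either case, one of the two regrets is
$$\gtrsim\sqrt H\,\Delta(J+1)\asymp\frac{H^{3/2}}{\sqrt n}+\frac{H^{5/2}}n .$$

*Value.* If $D\in\{C,C+1\}$ and $Y_0=0$, inventory is never positive, and always ordering $C$ is optimal on every path. Hence
$$V_P(0)=bH^2\Pr(D=C+1).\tag{23}$$
The two probabilities $\frac12\pm\frac1{8\sqrt n}$ from Section 5 force an expected error $\gtrsim H^2/\sqrt n$.

### Step 5: The feature term of Theorem 5.2

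If $\ln M\le H$, then $H\zeta_n\le H^{3/2}/\sqrt n$ and Step 4 suffices. So assume $\ln M>H$. We use the standard arguments of Le Cam and Fano (Tsybakov 2009).

Let $X$ be uniform on $\{-1,1\}^{M-1}$, let $D\in\{0,1\}$, and put $\delta=c_*\zeta_n$ for a small $c_*\le\frac12\min\{\rho,1-\rho\}$. The class consists of
$$P^{(0)}(D=1\mid x)=\rho,\qquad P^{(j)}(D=1\mid x)=\rho+\delta x_j\quad(1\le j<M).$$

Let $q_0=b\rho=h(1-\rho)$. If $D=1$ has conditional probability $\rho+u$, the expected period cost is $q_0+bu$ at $Z=0$ and $q_0-hu$ at $Z=1$. No other $Z$ does better than both. In particular $V_{P^{(0)}}(0)=Hq_0$.

Under $P^{(j)}$ with $j\ge1$, consider the following policy. It chooses $Z=1$ if $Y=1$, or if $Y=0$ and $x_j=1$, and it chooses $Z=0$ otherwise. Its inventory stays in $\{-1,0,1\}$ and its orders are at most $1$. Its expected period cost is $q_0$ in states $\pm1$ and $q_0-(h+b)\delta/2$ in state $0$. At every time, state $0$ has probability at least $\frac12\min\{\rho,1-\rho\}$. Therefore
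$$V_{P^{(j)}}(0)\le Hq_0-\tfrac14\min\{h,b\}\,H\delta .\tag{24}$$

*Value.* The $\chi^2$ divergence of the uniform mixture of the sample laws for $j\ge1$ from the sample law for $j=0$ is
$$\frac{\big(1+\delta^2/(\rho(1-\rho))\big)^n-1}{M-1}.$$
For small $c_*$ this is at most $1$, so the total variation distance is at most $1/2$. By (24), every estimator has expected error $\gtrsim H\delta$ under some law in the class.

*Regret.* Draw the true index uniformly from $\{1,\dots,M-1\}$. Let $\pi_t$ be its posterior given the training sample and the first $t$ periods. The feature $X_t$ is independent of the index and the past. So, given everything the seller knows, $D_t=1$ has probability $\rho+\delta\langle\pi_t,X_t\rangle$. Moreover
$$\mathbb E\langle\pi_t,X_t\rangle^2=\mathbb E\|\pi_t\|_2^2\le\mathbb E\max_j\pi_t(j).$$

The last quantity is the success probability of the best guess of the index. Each observation has divergence $\mathrm{KL}(P^{(j)}\|P^{(0)})\le\delta^2/(\rho(1-\rho))$, so Fano's inequality bounds it by
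$$\frac{(n+t)\delta^2/(\rho(1-\rho))+\ln2}{\ln(M-1)}\lesssim c_*^2\Big(1+\frac tn\Big)+\frac1H .$$
Since $n\ge H$, every learner has Bayes cost at least $Hq_0-O\big(H\delta(c_*+H^{-1/2})\big)$. By (24), its Bayes regret is $\gtrsim H\delta$ when $c_*$ is small and $H$ is large.

Taking the harder of the classes in Steps 4 and 5 completes the proof of Theorem 5.2. ∎

### Step 6: The lower bounds of Theorem 5.3

*Regret.* Let $X$ be uniform on $F=\lfloor\log_2M\rfloor$ points, so that $n/F\ge H\ln2$. Take $\Delta=c_*H\sqrt{F/n}$, which is admissible for small $c_*$. The class consists of the $2^F$ laws with $\xi=\pm1$ and $p(x)\in\{p_-,p^\uparrow\}$ for each $x$. The true law has $p(x)\equiv p_-$.

Call a feature value $x$ *misleading* if both of the following hold:

- its sample count $n_x$ lies in $[n/(2F),\,2n/F]$;
- the sample frequency of $\xi=1$ at $x$ is at least $p^\uparrow$.

The likelihood factorizes over $x$, so the MLE selects $p^\uparrow$ at every misleading $x$.

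By Chebyshev's inequality, the first condition fails with probability $O(1/H)$. When it holds, $\sqrt{n_x}(p^\uparrow-p_-)\lesssim c_*$. By the Berry–Esseen theorem, the second condition then has conditional probability at least $\frac12-O(c_*+H^{-1/2})$. So each $x$ is misleading with probability at least $2/5$. It follows that, with probability at least $1/5$, at least $F/4$ values are misleading.

On this event the misleading values have mass at least $1/8$ under both the uniform and the empirical feature distribution. The fitted mean therefore satisfies $\bar p\ge p_+$ in both versions of CVI.

By Lemma B.1(c), the fitted policy always chooses $U_t\ge\min\{Y_t,\,s_0+J+1\}$. Hence $N_{\rm low}=0$ on every path. Under the true law the features are independent of the demands, so Lemma B.2(b) applies to this fixed policy. Its regret from $0$ exceeds
$$c_1\sqrt H\,\Delta(J+1)\asymp H^{3/2}\sqrt{\frac{\ln M}n}+\frac{H^{5/2}\ln M}n .$$

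*Value.* Use the same construction with $D\in\{C,C+1\}$ and $\Pr(D=C+1\mid x)\in\{\frac12,\frac12+c_*\sqrt{F/n}\}$, the true probability being $\frac12$ everywhere. The same argument shows that, with probability at least $1/5$, the fitted mean is too large by at least $\frac18c_*\sqrt{F/n}$. By (23), the value error at $0$ is $\gtrsim H^2\sqrt{\ln M/n}$. ∎
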